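# DISTRIBUTED EMPIRICAL LIKELIHOOD: A SHORT PROOF OF A CORRECTED EQUIVALENCE THEOREM

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhou, She and Song (2023) state that their doubly constrained distributed empirical likelihood estimator equals the centralized estimator with probability one and is asymptotically normal. We treat this theorem for identically distributed data on any number of sites, using one linearization of the pooled score. If the estimator is defined by the constrained optimization problem, both conclusions hold under the original conditions. If it is defined as the limit of their algorithm, the theorem is false, even for a sample mean. We prove a corrected version. Almost surely, for all large samples, the algorithm converges to the centralized estimator, provided that it starts close enough to the truth, its penalties are large enough, and the estimating function is just identified or has a dominated second derivative. Examples show that none of these three provisos can simply be deleted. The third is not needed for asymptotic normality.

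*Key words and phrases:* ADMM, data integration, descent-ascent, empirical likelihood, linearization.

## 1. Introduction

When data are held at several sites and cannot be pooled, one would like to recover the pooled estimator by exchanging only parameter values. Zhou, She and Song (2023), hereafter ZSS, propose a distributed empirical likelihood (DEL) method for this purpose. Each site keeps copies of the parameter and the Lagrange multiplier. The copies are brought into agreement by a version of the alternating direction method of multipliers (ADMM; Boyd et al. (2011)). The main theorem of ZSS, their Theorem 1, asserts that this doubly constrained estimator, DEL.DOC, equals the centralized empirical likelihood (CEL) estimator with probability one and has the same normal limit.

The large-sample theory of the CEL estimator is due to Qin and Lawless (1994) and Newey and Smith (2004), building on Owen (1988). On the computational side, ZSS rely on a convergence result for ADMM under global saddle-point inequalities, their Proposition 1. Karabag, Fridovich-Keil and Topcu (2022) prove convergence of a related method for convex-concave objectives. However, the empirical likelihood objective need not be convex in the parameter, and for a mean it is concave. Liu and Ihler (2012) show, for M-estimation, that each ADMM iterate inherits consistency from the starting value.

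The DEL.DOC estimator can be read in two ways: as the solution of a constrained problem, or as the limit of the algorithm. For identically distributed data, we prove the ZSS theorem in full under the first reading (Theorem 1). Under the second, which is the definition that ZSS finally adopt, **the theorem is false as printed**, so we cannot prove it at its stated strength. We prove instead a version with a local start, large penalties and, for exact equality in overidentified models, one more derivative (Theorem 2).

The proof rests on one fact: near the truth, the pooled score is close to a fixed matrix whose eigenvalues have positive real parts. Inverting this matrix gives the normal limit. The same matrix makes a small descent-ascent step a contraction, and with large penalties an ADMM iteration is such a step up to a small error. We need no augmented Lagrangian, no saddle-point hypothesis and no asymptotics within sites, so the number of sites plays no role. No result of ZSS is used. Their supplement was not available to us, so our comparison is with the published article.

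Several ingredients are borrowed. Lemma 2 adapts the test-multiplier argument of Newey and Smith (2004). Expressing dual variables as gradients and taking a large penalty is familiar from Hong, Luo and Razaviyayn (2016). The stability of descent-ascent under a full-rank coupling appears in Du et al. (2017) and Zhang et al. (2022). We also use Lyapunov's classical norm and Landau's interpolation inequality.

Section 2 describes the method and states the results. Section 3 gives the counterexamples, and Section 4 concludes. The conditions are listed in Appendix A, and the proofs are in Appendix B.

## 2. DEL Method in the Homogeneity Setting

Let $W_1,W_2,\dots$ be independent and identically distributed (i.i.d.). The first $n$ observations are divided in any way among $K=K_n$ sites, with sizes $n_k\ge1$ and weights $w_k=n_k/n$. The parameter $\theta_0\in\Xi\subset\mathbb R^{q+1}$ solves $Eg(W;\theta_0)=0$, where $g$ takes values in $\mathbb R^m$. Write
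$$g_i(\theta)=g(W_i;\theta),\qquad G_i=\partial g_i/\partial\theta^T,\qquad \bar g=n^{-1}\sum_i g_i,$$
$$S=EG_1(\theta_0),\qquad Q=Eg_1(\theta_0)g_1(\theta_0)^T .$$

### 2.1. The CEL method

Let $h_k(\theta,t)$ be the average of $\log\{1-t^Tg_i(\theta)\}$ over site $k$, with $\log x=-\infty$ for $x\le0$. Put $h=\sum_kw_kh_k$. A CEL estimator is any
$$\hat\theta\in\operatorname*{argmin}_{\theta\in\Xi}f(\theta),\qquad f(\theta)=\sup_th(\theta,t).\tag{2.1}$$
Its multiplier $\hat t$ maximizes $h(\hat\theta,\cdot)$. We write $z=(\theta,t)$, $\hat z=(\hat\theta,\hat t)$ and $z_0=(\theta_0,0)$.

### 2.2. The DEL.DOC method

The doubly constrained problem is
$$\min_{\theta_1,\dots,\theta_K,a\in\Xi}\ \sup_{t_1,\dots,t_K,b}\ \sum_kw_kh_k(\theta_k,t_k)\quad\text{subject to }\theta_k\equiv a,\ t_k\equiv b.\tag{2.2}$$
Algorithm 1 of ZSS uses positive-definite penalty matrices $\Omega_k=\operatorname{diag}(\Omega_{1,k},\Omega_{2,k})$. Put $z_k^s=(\theta_k^s,t_k^s)$, $c^s=(a^s,b^s)$, $u_k^s=(u_{1,k}^s,u_{2,k}^s)$ and $|x|_\Omega^2=x^T\Omega x$. The iteration is
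$$\begin{aligned}
\theta_k^{s+1}&\in\operatorname*{argmin}_{\theta\in\Xi}\Big\{w_kh_k(\theta,t_k^s)+\tfrac12|\theta-a^s+u_{1,k}^s|^2_{\Omega_{1,k}}\Big\},\\
t_k^{s+1}&\in\operatorname*{argmin}_{t}\Big\{-w_kh_k(\theta_k^{s+1},t)+\tfrac12|t-b^s+u_{2,k}^s|^2_{\Omega_{2,k}}\Big\},\\
c^{s+1}&=\Big(\sum_k\Omega_k\Big)^{-1}\sum_k\Omega_kz_k^{s+1},\qquad u_k^{s+1}=u_k^s+z_k^{s+1}-c^{s+1}.
\end{aligned}\tag{2.3}$$
As in ZSS, we always take $u_k^0=0$.

The ZSS theorem assumes (C1)–(C5), $a^0=\theta_0+O(K^{-1/2})$ and $b^0=O(K^{-1/2})$. It places no restriction on the penalties. It concludes that (a) the DEL.DOC estimator equals $\hat\theta$ with probability one, and (b) the estimator and its multiplier, centered at $z_0$ and multiplied by $\sqrt n$, converge in law to $\mathcal N(0,\Sigma)$. Here
$$\Sigma=\operatorname{diag}(J^{-1},\Pi),\qquad J=S^TQ^{-1}S,\qquad \Pi=Q^{-1}-Q^{-1}SJ^{-1}S^TQ^{-1}.$$

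### 2.3. Theoretical properties

We begin with the estimator defined by (2.2).

**Theorem 1.** *Let the data be i.i.d., let (C1)–(C5) hold, and let $K_n$ be arbitrary.*

*(a) For every sample, the solutions $(a,b)$ of (2.2) are exactly the CEL pairs $\hat z$. Almost surely, such pairs exist for all large $n$.*

*(b) For any measurable choice of solution, $\sqrt n(\hat z-z_0)\xrightarrow{d}\mathcal N(0,\Sigma)$.*

For the algorithm we need a radius $r_n$. In general, take $r_n=n^{-1/\alpha}$, with $\alpha>2$ as in (C2). If $g$ is bounded, any sequence $r_n\to0$ with $r_n\ge n^{-1/3}$ may be used instead. Put
$$B_n=\{(\theta,t):|\theta-\theta_0|\le r_n,\ |t|\le r_n\}.$$

**Theorem 2.** *Assume the setting of Theorem 1. Let $\Omega_k=\rho\Lambda_k$, where the $\Lambda_k$ are block-diagonal and positive-definite, and $\Lambda=\sum_k\Lambda_k$ does not depend on $n$ (for example, $\Lambda_k=w_kI$). Suppose that $a^0-\theta_0$, $b^0$ and $\max_k|t_k^0|$ are almost surely $o(r_n)$. Then, almost surely, for all large $n$ there is a data-dependent $\rho_n<\infty$ such that, for every $\rho\ge\rho_n$, the iterates (2.3) exist and the following hold.*

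*(a) If (C6) holds or $m=q+1$, then $\hat z$ is unique, and $c^s$ and every $z_k^s$ converge to $\hat z$ as $s\to\infty$.*

*(b) Under (C1)–(C5) alone, $\limsup_s|c^s-\hat z|=o_p(n^{-1/2})$. Hence any measurably chosen limit point of $(c^s)$ has the normal limit of Theorem 1(b).*

**Remark 1.** Take $t_k^0=b^0$. The starting values of ZSS then satisfy Theorem 2 if $K/n^{2/\alpha}\to\infty$. They also do so if $K\to\infty$ at any rate and $g$ is bounded, by taking $r_n=K^{-1/4}$. The moment condition of ZSS has a supremum over sites inside the expectation. If it is required uniformly as $K\to\infty$, it forces $g$ to be bounded, because the supremum of infinitely many i.i.d. variables is their essential supremum. For fixed $K$, the ZSS condition allows any constant start, and Example 2 shows that this is too weak.

**Remark 2.** The restriction on the penalties is needed only for convergence. With arbitrary penalties, almost surely for large $n$, any common limit of the $z_k^s$ in the interior of $B_n$ lies within $o_p(n^{-1/2})$ of $\hat z$. It equals $\hat z$ if (C6) holds or $m=q+1$.

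**Remark 3.** The common law enters only through (B.1), (B.2) and the central limit theorem. These persist, by averaging, if the sites have finitely many laws that satisfy the conditions with the same $S$ and $Q$. In that case, (C1) must be assumed for every mixture of those laws.

## 3. Examples

All three examples satisfy (C1)–(C5) with $\theta_0=0$. We take $K=1$ and $t_1^0=b^0$. Then $u_1^s=0$, and (2.3) is an alternating proximal iteration for $(\theta^s,t^s)=(a^s,b^s)$.

**Example 1.** (Small penalties). Let $W=\pm1$ with equal probabilities, $g=W-\theta$ and $\Xi=[-0.1,0.1]$. Set both penalties to $0.1$, and start at the truth, $(0,0)$. We work on the event $0<|\bar W|\le0.01$, whose probability tends to one. On it, $\hat\theta=\bar W$.

The maximizer of $h(\theta,\cdot)$ is $t(\theta)=(\theta-\bar W)/(1-\theta^2)$, and $|t(\theta)|\le1/9$. For $\theta\in\Xi$ and $|t|\le1/9$, direct differentiation gives $\partial_\theta h=\gamma t$ with $0.8\le\gamma\le1.2$, and $-\partial_t^2h\ge1/2$. Consequently,
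$$t^{s+1}=\lambda_st^s+(1-\lambda_s)t(\theta^{s+1}),\qquad 0\le\lambda_s\le1/6,\tag{3.1}$$
and $|t^s|\le1/9$ for all $s$.

Put $x^s=\theta^s-\bar W$. Since $\theta^1=0$, we have $x^1\ne0$ and $t^1/x^1\ge1/2$. Suppose that $t^s/x^s\ge1/2$, say with $x^s>0$. There are two possibilities for the $\theta$-step:

- It ends at $-0.1$, so that $x^{s+1}\le-0.09$.
- It ends at an interior stationary point, so that $x^{s+1}\le x^s-8t^s\le-6t^s\le-3x^s$.

In both cases $x^{s+1}<0$ and $t^s\le2|x^{s+1}|$, so (3.1) gives $t^{s+1}/x^{s+1}\ge1/2$. By induction, $x^s$ alternates in sign and $|x^{s+1}|\ge\min(0.09,3|x^s|)$. The algorithm therefore never converges.

The failure is not peculiar to $K=1$. Take any number of sites of a common odd size at least 101, with penalties $w_k/10$. With positive probability, all sites have the same empirical distribution and $0<|\bar W|\le0.01$. The iterates are then those above.

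Finally, $f\equiv\infty$ when all $W_i=1$. Thus, no choice of penalties makes the CEL estimator meaningful with probability one at a fixed $n$.

**Example 2.** (A distant start). Keep $W$ and the event of Example 1, but let $g=W-0.1\sin\theta$ and $\Xi=[-2,2]$. Start at $(\pi/2,0)$, which ZSS allow because $K$ is fixed. As before, $|t^s|\le1/9$, and hence
$$|h(\theta,t^s)-h(\pi/2,t^s)|\le\tfrac{1.2}{90}(1-\sin\theta)\le0.01(\theta-\pi/2)^2.$$
For every $\Omega_{1,1}\ge0.1$, it follows that $\theta^s=\pi/2$ for all $s$. Since $\hat\theta=\arcsin(10\bar W)\to0$, both parts of the ZSS theorem fail, however large the penalties are.

**Example 3.** (No second derivative). Let $W$ be uniform on $\{1,2,3\}$ and $\Xi=[-0.1,0.1]$. Define the $C^1$ function $\psi(\theta)=\theta^2\sin|\theta|^{-3/4}$, with $\psi(0)=0$, and put
$$\pi(\theta)=\big(\tfrac13+\theta,\ \tfrac13+\psi(\theta),\ \tfrac13-\theta-\psi(\theta)\big),\qquad g=\big(1\{W=j\}-\pi_j(\theta)\big)_{j=1,2}.$$
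If the cell frequencies $\hat\pi_j=1/3+\delta_j$ are positive, then $f(\theta)=\sum_j\hat\pi_j\log\{\hat\pi_j/\pi_j(\theta)\}$.

Let $\tilde\theta=(\delta_1-\delta_3)/2$. Expanding the ratios $\hat\pi_j/\pi_j(\theta)$ gives, uniformly for $|\theta-\tilde\theta|\le n^{-3/4}$,
$$f'(\theta)=\tfrac{27}{8}\,\delta_2\operatorname{sgn}(\theta)\,|\theta|^{1/4}\cos|\theta|^{-3/4}+O_p(n^{-3/4}).$$
Both $\sqrt n\delta_2$ and $\sqrt n\tilde\theta$ have nondegenerate normal limits. The amplitude is therefore of exact order $n^{-5/8}$, and the phase varies over the interval by order $n^{1/8}$. With probability tending to one, $f'$ changes from positive to negative there. So $f$ has a stationary point $\theta^\dagger\ne0$ that is not a minimizer.

Let $t^\dagger$ be the multiplier at $\theta^\dagger$. The function $h(\cdot,t^\dagger)$ is bounded on $\Xi$, is $C^2$ near $\theta^\dagger$, and is stationary there. Hence, for all large penalties, (2.3) started at $(\theta^\dagger,t^\dagger)$ never moves. This start is within $O_p(n^{-1/2})$ of $z_0$. Replacing it by $z_0$ whenever no such point lies within $n^{-1/3}$ makes it admissible for $r_n=n^{-1/4}$. Thus (C6) cannot be deleted from Theorem 2(a).

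## 4. Discussion

For the constrained problem, equality with the centralized estimator is a substitution. The substantive question is whether the algorithm finds the solution. Theorem 2 answers it locally, for any number and sizes of sites, and Section 3 shows why qualifications are needed.

We do not estimate $\rho_n$, and a large penalty slows the iteration. The starting values of ZSS are not covered when $g$ is unbounded and $K$ diverges slowly. We also do not treat infinitely many site laws, or the singly constrained method of ZSS.

## Appendix A: Conditions

Conditions (C1)–(C5) are those of ZSS, written for a common law. Condition (C6) is not among them, but Qin and Lawless (1994) assume it.

**(C1)** The set $\Xi$ is compact, and $\theta_0$ is interior to it and is the only zero of $Eg(W;\cdot)$ in $\Xi$.

**(C2)** Almost surely, $g_i$ is continuous on $\Xi$, and $M_i=\sup_\Xi|g_i|$ satisfies $EM_i^\alpha<\infty$ for some $\alpha>2$.

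**(C3)** The matrix $Q$ is positive-definite.

**(C4)** The function $g_i$ is $C^1$ on a neighborhood $\mathcal D$ of $\theta_0$, and $N_i=\sup_{\mathcal D}|G_i|$ is integrable.

**(C5)** The matrix $S$ has rank $q+1$.

**(C6)** The function $g_i$ is $C^2$ on $\mathcal D$, and $H_i=\sup_{\mathcal D}|\partial^2g_i|$ is integrable.

## Appendix B: Proofs

Write $\mathbb P_n$ for the average over $i\le n$. The Borel–Cantelli lemma gives $\max_{i\le n}M_i=o(n^{1/\alpha})$ almost surely. Together with the law of the iterated logarithm, this yields, almost surely,
$$r_n\max_{i\le n}M_i\to0,\qquad \bar g(\theta_0)=o(r_n).\tag{B.1}$$

The uniform strong law (Jennrich (1969)) states that averages of i.i.d. continuous functions on a compact set, with an integrable envelope, converge uniformly and almost surely to their continuous mean. Therefore, almost surely,
$$\sup_\Xi|\bar g-Eg|\to0,\qquad \mathbb P_nG_i(\theta)\to S,\qquad \mathbb P_ng_i(\theta)g_i(\theta)^T\to Q.\tag{B.2}$$
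The last two limits are uniform on shrinking neighborhoods of $\theta_0$. The averages of $M_i^2$, $N_i$ and, under (C6), $H_i$ remain bounded. We fix a sample path with these properties and take $n$ large.

### B.1. The pooled score

Define
$$F=\begin{pmatrix}\nabla_\theta h\\-\nabla_th\end{pmatrix},\qquad A=\begin{pmatrix}0&-S^T\\S&Q\end{pmatrix}.$$

**Lemma 1.** *Uniformly over $z,z'\in B_n$ with $t'=0$,*
$$F(z)-F(z')=\{A+o(1)\}(z-z').$$
*Under (C6), the restriction $t'=0$ is unnecessary.*

*Proof.* By (B.1), $p_i=\{1-t^Tg_i(\theta)\}^{-1}\to1$ uniformly in $i\le n$ and $z\in B_n$. Since $p_i=1+p_ig_i^Tt$,
$$F(z)=\begin{pmatrix}-(\mathbb P_np_iG_i)^Tt\\ \bar g(\theta)+(\mathbb P_np_ig_ig_i^T)t\end{pmatrix}=\begin{pmatrix}-\{S+o(1)\}^Tt\\ \bar g(\theta)+\{Q+o(1)\}t\end{pmatrix}.\tag{B.3}$$
Also, $\bar g(\theta)-\bar g(\theta')=\{S+o(1)\}(\theta-\theta')$. This proves the first claim.

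Under (C6), differentiating $F$ shows that its Jacobian on $B_n$ differs from $A$ by
$$o(1)+O\big(\mathbb P_n\{r_nH_i+r_nM_iN_i+r_n^2|G_i(\theta)|^2\}\big).$$
The first two terms in the average tend to zero by (B.1). For the third, Taylor's formula gives $|G_i(\theta)|\le C(M_i/\tau+\tau H_i)$ for $0<\tau\le\delta$, where $C$ and $\delta$ are fixed. Taking $\tau=\delta\{M_i/(M_i+H_i)\}^{1/2}$ gives $|G_i(\theta)|^2\le C'M_i(M_i+H_i)$, which is trivial if $M_i=0$. So the third term also tends to zero by (B.1). Integrating the Jacobian along a segment completes the proof. ∎

**Lemma 2.** *A CEL pair exists. Uniformly over all such pairs, $\hat z-z_0=o(r_n)$, and each satisfies $F(\hat z)=0$.*

*Proof.* The function $f$ is a supremum of continuous extended-valued functions, so it attains its minimum on $\Xi$. By (B.1), uniformly for $\theta\in\Xi$ and $|t|\le r_n$,
$$h(\theta,t)=-t^T\bar g(\theta)-\{\tfrac12+o(1)\}\,\mathbb P_n\{t^Tg_i(\theta)\}^2.\tag{B.4}$$

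Put $\kappa=\lambda_{\min}(Q)/4$, and suppose that $|\theta-\theta_0|\le r_n$ and $|\bar g(\theta)|<\kappa r_n$. Then $h(\theta,t)\le|t||\bar g(\theta)|-\kappa|t|^2$ for $|t|\le r_n$. Since $h(\theta,\cdot)$ is strictly concave and vanishes at zero, it has a unique maximizer $t(\theta)$, and
$$|t(\theta)|\le|\bar g(\theta)|/\kappa,\qquad f(\theta)\le|\bar g(\theta)|^2/\kappa.\tag{B.5}$$
In particular, $f(\hat\theta)\le f(\theta_0)=o(r_n^2)$.

For fixed $\epsilon\in(0,1]$, insert into (B.4) a vector $t$ of length $\epsilon r_n$ opposite to $\bar g(\hat\theta)$. This gives
$$\epsilon r_n|\bar g(\hat\theta)|\le o(r_n^2)+\epsilon^2r_n^2\,\mathbb P_nM_i^2 .$$
As $\epsilon$ is arbitrary, $\bar g(\hat\theta)=o(r_n)$. Then $\hat\theta\to\theta_0$ by (C1) and (B.2), and so
$$\{S+o(1)\}(\hat\theta-\theta_0)=\bar g(\hat\theta)-\bar g(\theta_0)=o(r_n).$$
Now (C5) and (B.5) give $\hat z-z_0=o(r_n)$.

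Finally, $t(\theta)$ solves $\nabla_th=0$, and $\nabla_t^2h$ is nonsingular. By the implicit function theorem, $t(\cdot)$ is $C^1$ near $\hat\theta$. Hence $0=\nabla f(\hat\theta)=\nabla_\theta h(\hat z)$. ∎

### B.2. Proof of Theorem 1

Substituting the constraints turns (2.2) into (2.1), and Lemma 2 gives existence. This proves (a).

The matrix $A$ is invertible by (C3) and (C5). The two lemmas give $0=F(z_0)+\{A+o(1)\}(\hat z-z_0)$, where $F(z_0)=(0,\bar g(\theta_0))$. Solving this system,
$$\hat z-z_0=-\begin{pmatrix}J^{-1}S^TQ^{-1}\\ \Pi\end{pmatrix}\bar g(\theta_0)+o(|\bar g(\theta_0)|).\tag{B.6}$$
Part (b) follows from $\sqrt n\,\bar g(\theta_0)\xrightarrow{d}\mathcal N(0,Q)$, because $\Pi Q\Pi=\Pi$ and $S^T\Pi=0$. ∎

### B.3. Proof of Theorem 2

Put $\eta=1/\rho$ and $T(z)=z-\eta\Lambda^{-1}F(z)$.

*Step 1: The map $T$ contracts toward $\hat z$.* Suppose that $Az=\lambda\Lambda z$ for a nonzero complex vector $z=(x,y)$. Then $y\ne0$, since otherwise $Sx=0$ and $z=0$. Thus $(\operatorname{Re}\lambda)\,z^*\Lambda z=y^*Qy>0$, so all eigenvalues of $\Lambda^{-1}A$ have positive real part.

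Define $\|z\|^2=C\int_0^\infty|e^{-\tau\Lambda^{-1}A}z|^2\,d\tau$, with $C$ chosen so that $\|z\|\ge|z|$. In the corresponding inner product, $\langle\Lambda^{-1}Az,z\rangle=C|z|^2/2$. Hence there is a $\mu>0$, independent of $n$, such that $\|I-\eta\Lambda^{-1}A\|\le1-2\mu\eta$ for all small $\eta$.

Apply Lemma 1 to the pairs $(z,z_0)$ and $(\hat z,z_0)$, and use (B.6). This gives $F(z)=A(z-\hat z)+o(|z-\hat z|+|\bar g(\theta_0)|)$ on $B_n$. Therefore,
$$\|T(z)-\hat z\|\le(1-\mu\eta)\|z-\hat z\|+\eta\beta_n\quad(z\in B_n),\qquad \beta_n=o(|\bar g(\theta_0)|).\tag{B.7}$$

In the setting of part (a), we may take $\beta_n=0$, because Lemma 1 applies directly with $z'=\hat z$. This is immediate under (C6). If $m=q+1$, the first row of (B.3) forces $\hat t=0$. With $\beta_n=0$, (B.7) shows that $\hat z$ is the only zero of $F$ in $B_n$, so the CEL pair is unique by Lemma 2.

*Step 2: The algorithm follows $T$.* Fix $n$ so large that, with $r=r_n$,
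$$r\max_iM_i\le\tfrac12,\quad \|\hat z-z_0\|\le\tfrac r4,\quad \|c^0-\hat z\|\le\tfrac r8,\quad |t_k^0|\le r,\quad \beta_n+\tfrac1n\le\tfrac{\mu r}4 .$$
From now on, constants in $O(\cdot)$ may depend on the data and the $\Lambda_k$, but not on $s$ or $\eta$. Put
$$v_k^{s+1}=w_k\big(\nabla_\theta h_k(\theta_k^{s+1},t_k^s),\ -\nabla_th_k(\theta_k^{s+1},t_k^{s+1})\big).$$
Let $V$ bound $|\Lambda_k^{-1}v_k|$ and $|\Lambda^{-1}\sum_jv_j|$ whenever all arguments lie in $B_n$. We show by induction that, for small $\eta$,
$$\|c^s-\hat z\|\le r/4,\qquad |t_k^s|\le r,\qquad |u_k^s|\le2V\eta .$$

Assume this at stage $s$. The center $c^s-u_k^s$ of the quadratic penalties is then within $3r/4$ of $z_0$. In the $\theta$-step, $h_k(\cdot,t_k^s)$ is continuous and bounded by $\log2$ in absolute value on $\Xi$. In the $t$-step, $-h_k$ is lower semicontinuous, is at least $-|t|\max_iM_i$, and is at most $\log2$ at the center. So both steps have minimizers, and comparison with the center places every minimizer within $O(\sqrt\eta)$ of it.

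Thus $z_k^{s+1}$ is interior to $B_n$, and the first-order conditions read
$$z_k^{s+1}=c^s-u_k^s-\eta\Lambda_k^{-1}v_k^{s+1}.\tag{B.8}$$
The last line of (2.3) preserves $\sum_k\Lambda_ku_k^s=0$. Averaging (B.8) therefore gives
$$c^{s+1}=c^s-\eta\Lambda^{-1}\sum_jv_j^{s+1},\qquad u_k^{s+1}=\eta\Lambda^{-1}\sum_jv_j^{s+1}-\eta\Lambda_k^{-1}v_k^{s+1}.\tag{B.9}$$
Hence $|u_k^{s+1}|\le2V\eta$, and both $z_k^{s+1}-c^s$ and $c^{s+1}-c^s$ are $O(\eta)$. For $s=0$, this completes the inductive step.

For $s\ge1$, the previous step also gives $t_k^s-b^s=O(\eta)$, so every argument in $v_k^{s+1}$ is within $O(\eta)$ of $c^s$. Consequently,
$$c^{s+1}=T(c^s)+\eta e_s,\qquad e_s=\Lambda^{-1}\Big\{F(c^s)-\sum_kv_k^{s+1}\Big\},$$
and $\|e_s\|\le1/n$ for small $\eta$, by uniform continuity on $B_n$. By (B.7),
$$\|c^{s+1}-\hat z\|\le(1-\mu\eta)\|c^s-\hat z\|+\eta(\beta_n+\|e_s\|)\le r/4 .$$
This closes the induction. The same inequality yields
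$$\limsup_s\|c^s-\hat z\|\le\mu^{-1}\big(\beta_n+\limsup_s\|e_s\|\big).\tag{B.10}$$
The right side is at most $(\beta_n+1/n)/\mu=o_p(n^{-1/2})$, which proves (b).

*Step 3: The remaining error is zero.* Assume (C6), so that each $F_k=w_k(\nabla_\theta h_k,-\nabla_th_k)$ is Lipschitz on $B_n$. Let
$$d=\limsup_s\max_k|z_k^s-\hat z|<\infty,$$
and read the following bounds as bounds on upper limits in $s$.

First, $v_k^s-F_k(\hat z)=O(d)$. Since $\sum_kF_k(\hat z)=0$, equations (B.8) and (B.9) give
$$c^{s+1}-c^s=O(\eta d),\qquad u_k^s+\eta\Lambda_k^{-1}F_k(\hat z)=O(\eta d),\qquad z_k^{s+1}-c^s=O(\eta d).$$
Every argument in $v_k^{s+1}$ is therefore within $O(\eta d)$ of $c^s$, so $e_s=O(\eta d)$. By (B.10) with $\beta_n=0$, we obtain $c^s-\hat z=O(\eta d)$. Hence $d=O(\eta d)$, which forces $d=0$ for small $\eta$.

If instead $m=q+1$, then $\hat t=0$. Condition (C4) gives, on $B_n$,
$$|F_k(z)-F_k(z')|=O\big\{|z-z'|+|t'|\,\omega(|z-z'|)\big\},$$
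where $\omega$ is a modulus of continuity of the $G_i$. Taking $z'=\hat z$ gives $v_k^s-F_k(\hat z)=O(d)$ as before. Taking $z'=c^s$, for which $b^s=O(d)$, gives $e_s=O\{\eta+\omega(O(\eta))\}\,d$. Again, $d=0$ for small $\eta$. This proves (a). ∎

*Proof of Remark 2.* Once the iterates are interior to $B_n$, (B.9) holds with $\Omega_k$ in place of $\Lambda_k/\eta$. Letting $s\to\infty$ shows that the limit $z^*$ satisfies $F(z^*)=0$. Then (B.7), applied with $\Lambda=I$, gives $\|z^*-\hat z\|\le\beta_n/\mu$. ∎
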